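# A Computational Barrier for Testing Large Submatrices of a Sparse Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Cai and Cai (2018) detect an interaction between two gene pathways by testing whether a submatrix of a $p\times p$ Gaussian precision matrix vanishes. Their theory covers pathways of fixed size and tolerates nearly $\sqrt n$ nonzero entries per row, where $n$ is the sample size. We show that, under the planted clique conjecture, polynomial-time methods cannot keep this tolerance for large pathways.

Suppose that the eigenvalues are bounded above and below, that each row has at most $s\le\sqrt n/(\log p)^4$ nonzero entries, and that the pathways have $a\le b\le n$ genes. An exhaustive-search test detects submatrices with squared Frobenius norm of order $\sqrt{ab}/n$. Up to logarithmic factors, a polynomial-time test detects those of order
$$\frac{\sqrt{ab}}{n}+\frac{a\min(\sqrt b,s)\,s^2}{n^2}.$$
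When all dimensions are powers of $n$ and $p\ge n^6$, no polynomial-time test can reduce the second term by a power of $n$. This follows from the standard planted clique conjecture if $s\le\sqrt b$, and from its bipartite version otherwise. For two pathways of size $L$, the sparsity threshold for rate-optimal testing in polynomial time is then $\max(n^{1/2}L^{-1/4},n^{1/3})$. The same barrier applies to procedures that control the false discovery rate.

**Keywords:** Between pathway interactions; computational lower bound; false discovery rate; Gaussian graphical model; planted clique; Schatten norm; testing submatrices.

## 1 Introduction

Inference for one entry of a sparse precision matrix is well understood. If each row has $s=o(\sqrt n/\log p)$ nonzero entries, a polynomial-time estimator attains the parametric rate. In high dimensions no estimator does so at a much larger sparsity (Ren et al., 2015; see Cai and Guo, 2017, for regression). Liu (2013) developed multiple testing of the entries with control of the false discovery rate (FDR). At the level of entries, then, computation imposes no extra restriction on the sparsity. This paper shows that it does for submatrices.

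### 1.1 Interactions Between Large Pathways

Let $X_1,\dots,X_n$ be independent Gaussian vectors in $\mathbb R^p$ with covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. Two disjoint pathways $\mathcal I$ and $\mathcal J$, of sizes $a\le b$, are conditionally independent given the other genes exactly when
$$H_0:\ \Omega_{\mathcal I\times\mathcal J}=0.\tag{1}$$
Xia, Cai and Cai (2018) test (1) with a sum of squared, bias-corrected entry estimates, and combine such tests with FDR control. Their Lasso implementation is justified for $s=o\{\sqrt n/(\log p)^{3/2}\}$ and bounded $a,b$. In their application, however, $n=295$ and the groups contain up to 110 genes. It is natural to ask whether the restriction on the sizes can be removed while the sparsity condition is kept.

Work on group inference in regression includes Mitra and Zhang (2016), van de Geer and Stucky (2016) and Guo et al. (2021). Mitra and Zhang observe that adding up coordinatewise biases costs a factor of the group size in the sample size, and they use group sparsity to reduce this cost. The closest computational result known to us is that of Xie and Huang (2026), on testing one linear functional in sparse regression. Their evidence for a statistical–computational gap concerns moderate sparsity, beyond $\sqrt n/\log p$. The gap found here occurs below that level, where every single entry admits efficient root-$n$ inference.

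### 1.2 Statistical and Computational Limits

Define
$$\rho_0^2=\frac{\sqrt{ab}}n,\qquad \rho_1^2=\frac{a\min(\sqrt b,s)\,s^2}{n^2}.\tag{2}$$
For $s\le\sqrt n/(\log p)^4$ and $b\le n$, we construct a test with Frobenius separation of order $\rho_0$. We also construct a polynomial-time test with separation $\rho_0+\rho_1$, up to logarithms. The main result is a conditional lower bound showing that $\rho_1$ is unavoidable in polynomial time when $p\ge n^6$.

For $a=b=L$ and $p\ge n^6$, the table gives the sparsity up to which the optimal squared separation $L/n$ is attained. Factors $n^{o(1)}$ are ignored.

| Pathway size | Exhaustive search | Polynomial time | Polynomial-time threshold is sharp under |
|---|---|---|---|
| $L\le n^{2/3}$ | $n^{1/2}$ | $n^{1/2}L^{-1/4}$ | bipartite planted clique |
| $n^{2/3}<L\le n$ | $n^{1/2}$ | $n^{1/3}$ | standard planted clique |

The lower bound follows the planted clique approach of Berthet and Rigollet (2013), Ma and Wu (2015), Gao, Ma and Zhou (2017) and Brennan, Bresler and Huleihel (2018). For our problem one hidden block is too weak. We need enough independent blocks to cover both pathways, whereas a planted clique instance supplies only one. We bridge this with a hybrid argument followed by hardness amplification. The idea of amplifying hardness by embedding an instance in a much larger one comes from Hirahara and Shimizu (2024); we give a self-contained Gaussian version. Other models with several planted structures are studied by Mosievskiy and Reyzin (2026) and Choi, Patil and Rinaldo (2026).

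To show that the barrier is only computational, we estimate columns of $\Omega$ in the Schatten 4-norm. Interpolating between the familiar Frobenius and spectral norm rates (see Cai, Liu and Zhou, 2016) gives an error whose fourth power is proportional to $s^3$. We reduce this to $s^2$, up to logarithms.

### 1.3 Structure of the Paper

Section 2 constructs the two tests. Section 3 states their separation rates and the lower bounds. Section 4 treats many pathways at once, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2 Testing A Given Submatrix

### 2.1 Notation and Definitions

For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write $\|A\|=\sigma_1$, $\|A\|_F^2=\sum_j\sigma_j^2$ and $\|A\|_{S_4}^4=\sum_j\sigma_j^4$. We also use the norms
$$\|A\|_{(r)}=\sum_{j\le r}\sigma_j,\qquad \|A\|_*=\max_r r^{-3/4}\|A\|_{(r)}.$$
The largest absolute entry is $\|A\|_\infty$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For $K\subset\{1,\dots,p\}$, let $\mathbf I_K$ consist of the columns of the identity $\mathbf I$ indexed by $K$. Put $B_K=\Omega\mathbf I_K$, so that $\Sigma B_K=\mathbf I_K$. Write $\ell=\log p$.

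Fix $C_0>1$. Let $\mathcal G(s)$ be the class of precision matrices with eigenvalues in $[C_0^{-1},C_0]$ and at most $s$ nonzero entries in each row. We work under the following condition.

**(C)** $\Omega\in\mathcal G(s)$, $a\le b\le n\le p$, and $s\le\sqrt n/\ell^4$.

The tests use $s$ and $C_0$. Constants $c,C$ depend only on $C_0$ and on fixed error levels, and $n$ is always sufficiently large. We take the mean to be zero, since an unknown mean can be removed by an orthogonal transformation at the cost of one observation. As is customary in this literature, polynomial-time algorithms may be randomized, use real arithmetic and sample Gaussian variables.

### 2.2 Testing Procedures

Divide the sample into four parts of size $\lfloor n/4\rfloor$.

**Step 1: Pilot estimate.** For $\Omega\in\mathcal G(s)$ and $s=o(n/\ell)$, the polynomial-time estimator of Ren et al. (2015), suitably tuned, has maximal entrywise error at most $C\max(s\ell/n,\sqrt{\ell/n})$ with probability $1-O(p^{-3})$. Apply it to the first part. Under (C), the error bound is at most $\lambda/2$, where $\lambda=C\sqrt{\ell/n}$.

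Set to zero all entries of absolute value at most $\lambda/2$, and call the result $\tilde\Omega$. With probability $1-O(p^{-3})$,
$$\|\tilde\Omega-\Omega\|_\infty\le\lambda,\qquad \operatorname{supp}(\tilde\Omega)\subset\operatorname{supp}(\Omega).\tag{3}$$
Put $\tilde B_K=\tilde\Omega\mathbf I_K$ and $\tau=\sqrt s\,\lambda$.

For $q=|K|$, let $\mathcal D$ be the polytope of $p\times q$ matrices whose entries are bounded by $\lambda$ in absolute value and whose absolute row and column sums are bounded by $s\lambda$. Its elements have spectral norm at most $s\lambda=o(1)$. Under (3), $B_K\in\tilde B_K+\mathcal D$.

**Step 2, exhaustive version.** For each integer $r$ with $q/s^2\le r\le q$, list all matrices $A\in\{0,\pm1\}^{p\times q}$ with at most $3s\sqrt{qr}$ nonzero entries. For each one, choose $r$ leading pairs of singular vectors $(u_j,v_j)$ and form $W=\sum_{j\le r}u_jv_j^\top$. Let $\mathcal W_r$ be the resulting finite set, and define the seminorm
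$$[Y]=\max_{q/s^2\le r\le q}\ \max_{W\in\mathcal W_r}r^{-3/4}|\langle W,Y\rangle|.$$
Split the second part into $T=\lceil\log_2 n\rceil$ equal batches, with sample covariances $\hat\Sigma_0,\dots,\hat\Sigma_{T-1}$. Starting from $B^{0}=\tilde B_K$, set
$$Y^t=B^t-\tilde\Omega(\hat\Sigma_tB^t-\mathbf I_K),\qquad B^{t+1}\in\operatorname*{argmin}_{B'\in\tilde B_K+\mathcal D}[Y^t-B'].\tag{4}$$
Let $\hat B_K=B^T$, for $K=\mathcal I$ and for $K=\mathcal J$. Each round is a Newton step followed by a minimum distance step in the spirit of Yatracos (1985).

**Step 2, polynomial-time version.** Take $\hat B_{\mathcal I}=\tilde B_{\mathcal I}$. If $b\ge s^2$, take $\hat B_{\mathcal J}=\tilde B_{\mathcal J}$ as well. Otherwise let $\hat\Sigma$ be the sample covariance of the second part, and write $G(B')=\hat\Sigma B'-\mathbf I_{\mathcal J}$. Obtain $\hat B_{\mathcal J}$ by solving, to within $1/n$,
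$$\min_{B',V}\|V\|_\infty\quad\text{subject to}\quad B'\in\tilde B_{\mathcal J}+\mathcal D,\quad G(B')G(B')^\top\preceq V+\frac{10C_0^2b}{n}\mathbf I.\tag{5}$$
By a Schur complement, (5) is a strictly feasible semidefinite program. It replaces the entrywise constraint of Javanmard and Montanari (2014) by a sparse eigenvalue certificate of the kind used by d'Aspremont et al. (2007).

**Step 3: Test statistic.** Let $\hat\Sigma^{(1)}$ and $\hat\Sigma^{(2)}$ be the sample covariances of the last two parts. Define
$$T^{(d)}=\hat B_{\mathcal I}^\top\mathbf I_{\mathcal J}+\mathbf I_{\mathcal I}^\top\hat B_{\mathcal J}-\hat B_{\mathcal I}^\top\hat\Sigma^{(d)}\hat B_{\mathcal J},\qquad S=\langle T^{(1)},T^{(2)}\rangle.\tag{6}$$
The bias correction has the form used by Janková and van de Geer (2015). The cross product avoids estimating a centering term, as in Chen and Qin (2010).

Reject (1) when $S>C_1\rho^2$. Here $\rho^2=\rho_0^2$ for the exhaustive version, and $\rho^2=\rho_0^2+\ell^3\rho_1^2$ for the polynomial-time version.

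## 3 Theories on Testing A Given Submatrix

### 3.1 Separation Rates

The exhaustive test rests on the following estimation bound.

**Proposition 1.** *Under (C), for any fixed index set $K$, the estimator (4) satisfies*
$$\|\hat B_K-B_K\|_{S_4}^4\le C|K|\,s^2\ell^7/n^2$$
*with probability $1-O(p^{-3})$.*

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. We say that a test has *separation* $\rho$ if, over $\mathcal G(s)$, its type I error is at most $\alpha$ and its power is at least $1-\beta$ whenever $\|\Omega_{\mathcal I\times\mathcal J}\|_F\ge\rho$.

**Theorem 1.** *Under (C), the exhaustive test with a suitable constant $C_1$ has separation $C\rho_0$. If also $s\ge\sqrt{b/a}+1$, then no test has separation $c\rho_0$, for some $c>0$.*

**Theorem 2.** *Under (C), the polynomial-time test with a suitable constant $C_1$ has separation $C(\rho_0^2+\ell^3\rho_1^2)^{1/2}$.*

### 3.2 Computational Lower Bound

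Call a sequence of testing problems *hard* if, for every sequence of polynomial-time tests, the sum of the two error probabilities stays bounded away from zero. In the following hypotheses the graph sizes are polynomially related to $n$, and $\delta>0$ is any constant.

**(H1) Planted clique.** If $k\le N^{1/2-\delta}$, it is hard to distinguish the random graph $G(N,1/2)$ from the same graph with a clique planted on $k$ uniformly chosen vertices.

**(H2) Bipartite planted clique.** If $k_i\le N_i^{1/2-\delta}$ for $i=1,2$, it is hard to distinguish an $N_1\times N_2$ matrix of independent fair bits from the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one.

Hypothesis (H2) is the bipartite conjecture of Brennan and Bresler (2020), with a polynomial margin. We take
$$a=\lceil n^u\rceil,\quad b=\lceil n^v\rceil,\quad s=\lceil n^\gamma\rceil,\quad p=\lceil n^w\rceil,\tag{7}$$
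with fixed rational exponents satisfying $0\le u\le v\le1$, $v>0$, $0<\gamma<1/2$ and $w\ge6$. The dimension requirements of (C) then hold.

**Theorem 3.** *Assume (7). Assume (H1) if $\gamma\le v/2$, and (H2) if $\gamma>v/2$. For $\epsilon>0$ let*
$$\mathcal G_1=\{\Omega\in\mathcal G(s):\|\Omega_{\mathcal I\times\mathcal J}\|_F^2\ge n^{-\epsilon}\rho_1^2\}.$$
*Then every sequence of polynomial-time tests $\Phi_n$ satisfies*
$$\limsup_{n\to\infty}\Big\{\inf_{\Omega\in\mathcal G_1}\mathrm P_\Omega(\Phi_n=1)-\mathrm P_{\mathbf I}(\Phi_n=1)\Big\}\le0.$$

**Remark 1.** The test need only be valid at $\Omega=\mathbf I$, and its worst-case power still cannot asymptotically exceed its level. If $\gamma>(v-u)/2$, Theorems 1–3 together determine the optimal polynomial-time separation as $(\rho_0+\rho_1)n^{o(1)}$.

**Corollary 1.** *Assume (7) with $a=b=L$, and put $\gamma^*=\max(1/2-v/4,\,1/3)$.*

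1. *For every $\gamma<1/2$, the minimax separation is of order $\sqrt{L/n}$.*
2. *If $\gamma<\gamma^*$, a polynomial-time test attains this order.*
3. *If $\gamma>\gamma^*$, there is $\epsilon>0$ such that no polynomial-time test has separation $n^\epsilon\sqrt{L/n}$. This holds under (H1) if $v>2/3$, and under (H2) if $v\le2/3$.*

**Remark 2.** In the hard alternatives, small subsets of $\mathcal I\cup\mathcal J$ weakly influence common outside genes. Conditioning on those genes creates entries of $\Omega_{\mathcal I\times\mathcal J}$ of size $O(s/n)$, far below $n^{-1/2}$. Such entries are irrelevant when the pathway sizes are fixed. For large pathways, their total squared size can exceed $\rho_0^2$ by a power of $n$.

## 4 Multiple Testing of Submatrices with FDR Control

Let $\mathcal J_1,\dots,\mathcal J_M$ be prespecified disjoint pathways. We test $H_{0,g,h}:\Omega_{\mathcal J_g\times\mathcal J_h}=0$ for all $g<h$. The false discovery proportion (FDP) is the number of false rejections divided by the number of rejections, with $0/0=0$. The FDR is its expectation.

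### 4.1 Multiple Testing Procedure

Choose either version of Step 2, and let $\rho_{gh}$ be the corresponding value of $\rho$ for the pair $(g,h)$.

1. Carry out Steps 1 and 2 for every pair, with the smaller pathway as $\mathcal I$.
2. Split each of the last two parts into $\nu=\lceil24\log M\rceil$ equal batches. Compute $\nu$ copies of the statistic (6) for every pair.
3. Reject $H_{0,g,h}$ if more than half of the copies exceed $C_1\nu\rho_{gh}^2$.

### 4.2 Theoretical Properties

**Theorem 4.** *(i) Suppose that (C) holds for every pair and that $n,M\to\infty$. With probability tending to one, the procedure rejects no true hypothesis and rejects every pair with $\|\Omega_{\mathcal J_g\times\mathcal J_h}\|_F^2\ge C\rho_{gh}^2\log M$.*

*(ii) Suppose that the assumptions of Theorem 3 hold for $(\mathcal I,\mathcal J)=(\mathcal J_1,\mathcal J_2)$. Every polynomial-time procedure with $\mathrm{FDR}\le\alpha+o(1)$ at $\Omega=\mathbf I$ satisfies*
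$$\inf_{\Omega\in\mathcal G_1}\mathrm P_\Omega(H_{0,1,2}\text{ is rejected})\le\alpha+o(1).$$
*If $\mathrm P_{\mathbf I}(\mathrm{FDP}\le\alpha')\to1$ for some $\alpha'<1$, this infimum tends to zero.*

**Remark 3.** The two error guarantees in (ii) are those of Theorem 3 of Xia, Cai and Cai (2018), which allows $p$ to be any power of $n$. Under the assumptions of Corollary 1(3), no efficient extension of that theorem to large pathways can therefore have rate-optimal power, whatever statistic it uses.

## 5 Discussions

The lower bound is conditional, and it requires $p\ge n^6$. The exponent 6 has not been optimized, and we make no hardness claim when $p$ is comparable to $n$. For $s>\sqrt b$ the sharp bound uses (H2); we do not know whether (H1) suffices there.

The tests are designed to establish rates. They are conservative, they use $s$ and $C_0$, and we have not studied them numerically. A limiting null distribution valid up to the polynomial-time threshold would be a useful next step.

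## Appendix: Proofs

We use the following standard results.

**(F1)** (Hanson–Wright; Rudelson and Vershynin, 2013.) Let $\hat\Sigma$ be based on $n'$ observations, and let $A$ be fixed. Then $\operatorname{Var}\langle A,\hat\Sigma\rangle\le C\|A\|_F^2/n'$. With probability at least $1-2e^{-x}$,
$$|\langle A,\hat\Sigma-\Sigma\rangle|\le C\big(\|A\|_F\sqrt{x/n'}+\|A\|\,x/n'\big).$$

**(F2)** (Matrix Bernstein; Tropp, 2015.) Let $\Xi$ be $p\times q$ with $q\le p$, and let its entries be independent, centered and bounded by $h$. If the variances in every row and every column sum to at most $\sigma^2$, then $\mathrm E\|\Xi\|\le C(\sigma\sqrt\ell+h\ell)$.

**(F3)** (Hypercontractivity; Janson, 1997.) For $x\ge1$, a polynomial of degree at most four in Gaussian variables lies within $Cx^2$ standard deviations of its mean with probability at least $1-e^{-x}$.

**(F4)** (Reverse hypercontractivity; Borell, 1982; Mossel et al., 2006.) Let $Z,Z'$ be independent standard Gaussian vectors. For Borel sets $\mathcal E_1,\mathcal E_2$,
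$$\mathrm P\big(Z\in\mathcal E_1,\ (Z+\sqrt3Z')/2\in\mathcal E_2\big)\ge\mathrm P(Z\in\mathcal E_1)^2\,\mathrm P(Z\in\mathcal E_2)^2.$$

In A.1 and A.2 we condition on a pilot estimate satisfying (3).

### A.1 Proof of Proposition 1

The first lemma shows that $[\,\cdot\,]$ controls $\|\cdot\|_*$ on $2\mathcal D$. Its proof uses random entrywise sparsification (Arora, Hazan and Kale, 2006; Achlioptas and McSherry, 2007).

**Lemma 1.** *Every $Y$ satisfies $[Y]\le\|Y\|_*$. Every $\Delta\in2\mathcal D$ satisfies*
$$\|\Delta\|_*\le[\Delta]+C\ell\tau q^{1/4}.$$

*Proof.* The first claim follows from $|\langle W,Y\rangle|\le\|Y\|_{(r)}$ for $W\in\mathcal W_r$.

For the second, consider first $r<q/s^2$. Then
$$r^{-3/4}\|\Delta\|_{(r)}\le2r^{1/4}s\lambda\le2\tau q^{1/4}.$$

Now let $q/s^2\le r\le q$, and put $h=2\lambda\sqrt{q/r}\in[2\lambda,2s\lambda]$. Independently for each entry, let $A_{ij}=\operatorname{sign}(\Delta_{ij})$ with probability $|\Delta_{ij}|/h$, and $A_{ij}=0$ otherwise. The expected number of nonzero entries is at most $2qs\lambda/h=s\sqrt{qr}$.

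The entries of $hA-\Delta$ are centered and bounded by $h$. Their variances have row and column sums at most $2hs\lambda$. By (F2) and $h\le2s\lambda$,
$$\mathrm E\|hA-\Delta\|\le C\ell\sqrt{hs\lambda}\le C\ell\tau(q/r)^{1/4}.$$
Two applications of Markov's inequality give a realization $A$ with at most $3s\sqrt{qr}$ nonzero entries and $e_r:=\|hA-\Delta\|\le C\ell\tau(q/r)^{1/4}$. For the associated $W\in\mathcal W_r$,
$$\|\Delta\|_{(r)}\le\|hA\|_{(r)}+re_r=\langle W,hA\rangle+re_r\le\langle W,\Delta\rangle+2re_r.$$
Multiplying by $r^{-3/4}$ completes the proof. ∎

Write $B=B_K$. From (4),
$$Y^t-B=(\mathbf I-\tilde\Omega\Sigma)(B^t-B)-\xi_t,\qquad \xi_t=\tilde\Omega(\hat\Sigma_t-\Sigma)B^t.\tag{8}$$
Condition on the earlier batches, so that $B^t$ is fixed. For $W\in\mathcal W_r$ we have $\langle W,\xi_t\rangle=\langle A,\hat\Sigma_t-\Sigma\rangle$ with $A=\tilde\Omega^\top W(B^t)^\top$. Here $\|A\|\le C$ and $\|A\|_F\le C\sqrt r$.

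Also, $\log|\mathcal W_r|\le3s\sqrt{qr}\log(2pq+1)\le9s\ell\sqrt{qr}$. Apply (F1) with $x=15s\ell\sqrt{qr}$ and batch size $n'\ge cn/\ell$, so that $x/n'\le C\ell\tau^2\sqrt{qr}$. With probability $1-O(p^{-3})$, simultaneously for all $t$, $r$ and $W$,
$$r^{-3/4}|\langle W,\xi_t\rangle|\le C\tau q^{1/4}\big\{\sqrt\ell+\ell\tau(q/r)^{1/4}\big\}\le C\ell\tau q^{1/4}.$$
The last step uses $\tau(q/r)^{1/4}\le s\lambda\le1$.

Since $B$ is feasible in (4), we have $[B^{t+1}-B]\le2[Y^t-B]$ and $B^{t+1}-B\in2\mathcal D$. Moreover, $\|\mathbf I-\tilde\Omega\Sigma\|\le C_0s\lambda\le1/4$. Lemma 1 and (8) now give
$$\|B^{t+1}-B\|_*\le\tfrac12\|B^t-B\|_*+C\ell\tau q^{1/4}.$$
Initially $\|B^0-B\|_*\le\sqrt s\,\tau q^{1/4}$, so $\|\hat B_K-B\|_*\le C\ell\tau q^{1/4}$.

Finally, every matrix $\Delta$ satisfies $\sigma_r(\Delta)\le r^{-1/4}\|\Delta\|_*$. Hence
$$\|\hat B_K-B\|_{S_4}^4\le C(1+\log q)\,\ell^4\tau^4q\le Cqs^2\ell^7/n^2.\qquad∎$$

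### A.2 Upper Bounds in Theorems 1 and 2

Let $\Delta_K=\hat B_K-B_K$, and condition on the first two parts of the sample. Since $\Sigma B_K=\mathbf I_K$, expanding (6) gives
$$H:=\mathrm ET^{(d)}=\Omega_{\mathcal I\times\mathcal J}-\Delta_{\mathcal I}^\top\Sigma\Delta_{\mathcal J}.$$
Both versions of Step 2 have $\|\hat B_K\|\le C$. Suppose that each $\hat\Sigma^{(d)}$ uses $n'$ observations. By (F1), the covariance matrix of the vectorized $T^{(d)}$ has spectral norm at most $C/n'$. Independence then gives
$$\mathrm ES=\|H\|_F^2,\qquad \operatorname{Var}S\le C\Big(\frac{\|H\|_F^2}{n'}+\frac{ab}{n'^2}\Big).\tag{9}$$

It suffices to show that, with probability $1-O(p^{-3})$,
$$\|\Delta_{\mathcal I}^\top\Sigma\Delta_{\mathcal J}\|_F^2\le C\rho^2.\tag{10}$$
Indeed, under $H_0$ the mean and standard deviation of $S$ are then $O(\rho^2)$, so Chebyshev's inequality determines $C_1$. If $\|\Omega_{\mathcal I\times\mathcal J}\|_F$ is at least a large multiple of $\rho$, then so is $\|H\|_F$. In that case $\operatorname{Var}S/(\mathrm ES)^2\le C\rho^2/\|H\|_F^2$, and Chebyshev's inequality gives the required power.

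*Exhaustive version.* By Hölder's inequality for Schatten norms, Proposition 1 and (C),
$$\|\Delta_{\mathcal I}^\top\Sigma\Delta_{\mathcal J}\|_F^2\le C_0^2\|\Delta_{\mathcal I}\|_{S_4}^2\|\Delta_{\mathcal J}\|_{S_4}^2\le C\sqrt{ab}\,s^2\ell^7/n^2\le C\rho_0^2.$$

*Polynomial-time version, $b\ge s^2$.* By (3), the left side of (10) is at most
$$C_0^2\|\Delta_{\mathcal I}\|_F^2\|\Delta_{\mathcal J}\|^2\le Cas^3\lambda^4\le C\ell^2\rho_1^2.$$

*Polynomial-time version, $b<s^2$.* Put $n'=\lfloor n/4\rfloor$ and $G=G(B_{\mathcal J})=(\hat\Sigma-\Sigma)B_{\mathcal J}$. The Gaussian fourth-moment formula gives
$$\mathrm EGG^\top=\frac{\operatorname{tr}(\Omega_{\mathcal J\times\mathcal J})\,\Sigma+\mathbf I_{\mathcal J}\mathbf I_{\mathcal J}^\top}{n'}\preceq\frac{10C_0^2b}{n}\mathbf I.$$
Thus $B_{\mathcal J}$ and $V=GG^\top-\mathrm EGG^\top$ are feasible in (5).

Row $i$ of $G$ is an average of $n'$ independent copies of the centered vector $y_i=X^{(i)}B_{\mathcal J}^\top X-\mathrm E(X^{(i)}B_{\mathcal J}^\top X)$, where $X^{(i)}$ is coordinate $i$ of $X$. This vector satisfies $\|\operatorname{Cov}(y_i)\|\le C$ and $\mathrm E|y_i|_2^4\le Cb^2$.

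Expand $(GG^\top)_{ij}$ as a double sum over observations. The terms with equal indices contribute variance $O(b^2/n^3)$. The remaining terms contribute variance at most
$$2n'^{-2}\operatorname{tr}\{\operatorname{Cov}(y_i)\operatorname{Cov}(y_j)\}=O(b/n^2).$$
Since $b\le n$, (F3) yields $\|V\|_\infty\le C\ell^2\sqrt b/n$ with probability $1-O(p^{-3})$. The solution of (5) obeys the same bound.

Let $\hat G=G(\hat B_{\mathcal J})$. Each column $z$ of $\Delta_{\mathcal I}$ is $s$-sparse, with $|z|_1\le s\lambda$ and $|z|_2\le\tau$. Using $\sqrt b<s$,
$$|G^\top z|_2^2+|\hat G^\top z|_2^2\le\frac{C\ell^2\sqrt b\,s^2\lambda^2+Cb\tau^2}{n}\le\frac{C\ell^3\sqrt b\,s^2}{n^2}.\tag{11}$$

By (F1) and a union bound over $1/4$-nets, with probability $1-O(p^{-3})$ we have $|x^\top(\hat\Sigma-\Sigma)y|\le C\tau$ for all $s$-sparse unit vectors $x,y$. Each column of $\Delta_{\mathcal J}\in2\mathcal D$ is a convex combination of $s$-sparse vectors with entries bounded by $2\lambda$. Each such vector has norm at most $2\tau$. Therefore
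$$\|\Delta_{\mathcal I}^\top(\hat\Sigma-\Sigma)\Delta_{\mathcal J}\|_F^2\le Cab\tau^6\le Ca\sqrt b\,\tau^4,\tag{12}$$
because $\sqrt b\,\tau^2\le(s\lambda)^2\le1$.

Now use $\Sigma\Delta_{\mathcal J}=\hat G-G-(\hat\Sigma-\Sigma)\Delta_{\mathcal J}$. Summing (11) over the $a$ columns and adding (12) proves (10). ∎

### A.3 A Transfer Lemma and the Lower Bound in Theorem 1

For $\Gamma\in\mathbb R^{q\times(p-q)}$ define
$$\Omega(\Gamma)=\begin{pmatrix}\mathbf I+\Gamma\Gamma^\top&-\Gamma\\-\Gamma^\top&\mathbf I\end{pmatrix}.$$
This is the precision matrix of $(x,\Gamma^\top x+z)$ for independent standard Gaussian $x$ and $z$. Its eigenvalues tend to one if $\|\Gamma\|\to0$. Below, a *noise matrix* has independent $N(0,1)$ entries.

**Lemma 2.** *Let $q\le2n$ and $Y=\Theta+Z\in\mathbb R^{q\times(p-q)}$, where $Z$ is a noise matrix. There is a polynomial-time map, not depending on $\Theta$, whose output on $Y$ is within total variation distance $e^{-cn}$ of a Gaussian sample of size $n$ with precision matrix $\Omega\{\Theta/(3\sqrt n)\}$.*

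*Proof.* Draw noise matrices $U\in\mathbb R^{n\times q}$ and $Z'\in\mathbb R^{n\times(p-q)}$. Since $\sqrt n+\sqrt q\le(1+\sqrt2)\sqrt n$, we have $\|U\|\le3\sqrt n$ except with probability $e^{-cn}$. On this event, output
$$\Big(U,\ \frac{UY}{3\sqrt n}+\Big(\mathbf I-\frac{UU^\top}{9n}\Big)^{1/2}Z'\Big).$$
Given $U$, the second block is $U\Theta/(3\sqrt n)$ plus a noise matrix, as required. ∎

The lower bound in Theorem 1 now follows from the usual second-moment argument. Take $q=a$, with rows indexed by $\mathcal I$, and let $d=\lfloor\sqrt{b/a}\rfloor$. Assign to the rows disjoint $d$-subsets of $\mathcal J$, uniformly at random. Let $F$ be the resulting set of $ad$ positions. Give $\Theta$ independent uniform entries $\pm\theta$ on $F$ and zeros elsewhere, where $0<\theta\le1$.

For $\Gamma=\Theta/(3\sqrt n)$, the matrix $\Gamma\Gamma^\top$ is diagonal and $\|\Gamma\|\to0$. Since $s\ge d+1$, we have $\Omega(\Gamma)\in\mathcal G(s)$. Also $\|\Omega_{\mathcal I\times\mathcal J}\|_F^2\ge\theta^2\rho_0^2/18$.

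Any $j$ given positions lie in $F$ with probability at most $d^j/\{b(b-1)\cdots(b-j+1)\}\le(ed/b)^j$. Put $\zeta=\cosh(\theta^2)-1$, and let $F'$ be an independent copy of $F$. The chi-squared divergence of the law of $Y$ from pure noise satisfies
$$1+\chi^2=\mathrm E(1+\zeta)^{|F\cap F'|}\le(1+e\zeta d/b)^{ad}\le e^{e\zeta}.$$
For a small constant $\theta$, the total variation distance is below $(1-\alpha-\beta)/2$. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

Suppose that the difference in the theorem exceeds a constant $2\eta_0>0$ along a subsequence. We construct a polynomial-time test for the relevant clique problem whose errors tend to zero along that subsequence.

Fix a rational $\delta$ with $0<\delta<\min(\epsilon/4,\gamma,v/2)$, and set
$$q=a+b,\qquad k=\lceil n^{\min(\gamma,v/2)-\delta}\rceil,\qquad \kappa=\lceil n^{\gamma-\delta}\rceil,\qquad \mu=1/\log n,$$
$$m=\lceil q(\log n)^2/k\rceil,\qquad R=k^2m^4\lceil\log n\rceil^2.$$
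Note that $k\le\kappa$, that $k$ grows as a power of $n$, and that $m\le n$.

**Step 1: One Gaussian block.** If $\gamma>v/2$, start from the instance of (H2) of size $q\times N$, with $N=n$ and planted size $k\times\kappa$.

If $\gamma\le v/2$, then $\kappa=k$. Start from the instance of (H1) with $2q$ vertices and clique size $3k$. Keep the block of the adjacency matrix that joins the two halves of the vertex set, and put $N=q$. With probability tending to one, each half contains at least $k$ clique vertices.

In both cases we have a $q\times N$ matrix of fair bits, possibly containing an all-one block. Outside an event of vanishing probability, the size $(k_1,k_2)$ of this block belongs to a known list of at most $9k^2$ pairs. Every pair in the list satisfies $k\le k_1\le3k$ and $\kappa\le k_2\le3\kappa$.

We convert bits to Gaussian variables as in Ma and Wu (2015). Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $N(2\mu,1)$ conditioned to be at most $1/(4\mu)$. Then $\varphi_1\le\{1+o(1)\}e^{1/2}\varphi\le2\varphi$. Using rejection sampling, replace each one by a draw from $\varphi_1$ and each zero by a draw from $2\varphi-\varphi_1$. A fair bit becomes $N(0,1)$. A planted bit becomes $N(2\mu,1)$, up to total variation distance $e^{-c\log^2n}$.

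It therefore suffices to do the following for each pair $(k_1,k_2)$ in the list: distinguish a $q\times N$ noise matrix $Z$ from $2\theta+Z$, where $\theta$ equals $\mu$ on an unknown $k_1\times k_2$ block and zero elsewhere. We need type I error $o(k^{-2})$ and type II error $o(1)$, uniformly in the pair and the block. The final test rejects if any of these tests rejects. Fix $(k_1,k_2)$ from now on.

**Step 2: Many blocks give an alternative in $\mathcal G_1$.** Consider $q\times(p-q)$ matrices whose rows are indexed by $\mathcal I\cup\mathcal J$. Reserve $m$ disjoint groups of columns, called panels. Divide each panel into $R$ slots of $N$ columns. This is possible because
$$mRN\le Cn^6(\log n)^{12}/k^3=o(p).$$
To *plant* a panel, choose uniformly a slot, a set of $k_1$ rows, and a set of $k_2$ columns in that slot. Then add $\mu$ to the resulting block. Let $\Theta$ be the mean matrix obtained by planting all panels independently, and put $\Gamma=\Theta/(3\sqrt n)$.

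The number of blocks that meet a given row is binomial, with mean between $\log^2n$ and $4\log^2n$. Also $|\mathcal J|\ge q/2$. By Chernoff and Hoeffding bounds, the following hold with probability tending to one:

- every row meets at least one and at most $8\log^2n$ blocks;
- every block has at least $k/4$ rows in $\mathcal J$.

On this event, each row of $\Omega(\Gamma)$ has at most $1+8(k_1+k_2)\log^2n\le s$ nonzero entries. Bounding $\|\Gamma\|^2$ by the product of the largest row sum and the largest column sum gives $\|\Gamma\|^2\le k_1k_2/n\to0$. Hence $\Omega(\Gamma)\in\mathcal G(s)$.

All entries of $\Gamma$ are nonnegative. Each row of $\Omega_{\mathcal I\times\mathcal J}=(\Gamma\Gamma^\top)_{\mathcal I\times\mathcal J}$ therefore has at least $k/4$ entries of size at least $\mu^2\kappa/(9n)$. Thus
$$\|\Omega_{\mathcal I\times\mathcal J}\|_F^2\ge\frac{ak\kappa^2\mu^4}{324\,n^2}\ge n^{-\epsilon}\rho_1^2,$$
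and $\Omega(\Gamma)\in\mathcal G_1$.

Let $\mathcal A$ be the map of Lemma 2 followed by $\Phi_n$. Let $\pi_t$ be the probability that $\mathcal A$ rejects a noise matrix whose first $t$ panels have been planted. We have shown that, for large $n$ in the subsequence,
$$\pi_m-\pi_0\ge\eta_0.\tag{13}$$

**Step 3: A weak test with a very small type I error.** Given $Y\in\mathbb R^{q\times N}$, perform the following experiment.

1. Permute the rows and the columns of $Y$ uniformly at random.
2. Choose a panel $t$ and a slot $j$ uniformly, and place the permuted matrix there.
3. Fill all other positions with fresh noise, and plant panels $1,\dots,t-1$.
4. Run $\mathcal A$.

Let $f(Y)$ be the probability that this experiment rejects, and put $f_0=\mathrm Ef(Z)$. For every position of the block in $\theta$, (13) gives
$$\mathrm Ef(\theta+Z)-f_0=\frac1m\sum_{t=1}^m(\pi_t-\pi_{t-1})\ge\eta:=\frac{\eta_0}m.\tag{14}$$

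We next bound the variance of $f(Z)$. Let $F(Z_1,\dots,Z_R)\in[0,1]$ be the rejection probability given the contents of the $R$ slots of the chosen panel, averaged over $t$ and all other randomness. For independent noise matrices $Z_j$, put $F_j(Z_j)=\mathrm E(F\mid Z_j)$. The centered variables $F_j-\mathrm EF$ are projections of $F-\mathrm EF$ onto mutually orthogonal subspaces. Hence $\sum_j\operatorname{Var}F_j\le\operatorname{Var}F\le1/4$.

The function $f$ is the average of the $F_j$ over $j$ and over permutations of the argument. These permutations preserve the law of $Z$. By Jensen's inequality,
$$\operatorname{Var}f(Z)\le1/(4R).\tag{15}$$

Let $\mathcal E=\{f\ge f_0+\eta/2\}$ and $\mathcal E'=\{f\ge f_0+\eta/4\}$. From (14), the bound $f\le1$, and (15),
$$\mathrm P(\theta+Z\in\mathcal E)\ge\frac\eta2,\qquad \mathrm P(Z\in\mathcal E')\le\frac4{R\eta^2}.\tag{16}$$

Estimate each of $f(Y)$ and $f_0$ from $n^3$ independent experiments. *Flag* $Y$ if the first estimate exceeds the second by at least $3\eta/8$. Since $\eta\ge\eta_0/n$, Hoeffding's inequality shows that both estimates are accurate to $\eta/20$, except with probability exponentially small in $n$. Apart from this event, points of $\mathcal E$ are flagged and points outside $\mathcal E'$ are not.

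**Step 4: Raising the power.** Given the input $Y$ from Step 1, draw $D=\lceil m^2\log n\rceil$ independent noise matrices $Z^{(i)}$. Reject if at least one of the matrices
$$Y^{(i)}=(Y+\sqrt3\,Z^{(i)})/2,\qquad i=1,\dots,D,$$
is flagged. This takes polynomial time. The flagging errors have exponentially small total probability, and we omit them below.

If $Y=Z$, each $Y^{(i)}$ is a noise matrix. By (16), the type I error is at most
$$\frac{4D}{R\eta^2}=O\Big(\frac1{k^2\log n}\Big).$$

If $Y=2\theta+Z$, then $Y^{(i)}=\theta+(Z+\sqrt3Z^{(i)})/2$. Put $g(Z)=\mathrm P(Y^{(i)}\in\mathcal E\mid Z)$. Apply (F4) to the sets $\{g\le x\}$ and $\mathcal E-\theta$. Together with (16), this gives
$$x\,\mathrm P(g\le x)\ge\mathrm P(g\le x,\ Y^{(i)}\in\mathcal E)\ge\mathrm P(g\le x)^2\,\eta^2/4.$$
Thus $\mathrm P(g\le x)\le4x/\eta^2$ for all $x>0$. The $Y^{(i)}$ are independent given $Z$, so the type II error is at most
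$$\mathrm Ee^{-Dg}=\int_0^\infty De^{-Dx}\,\mathrm P(g\le x)\,dx\le\frac4{D\eta^2}=O\Big(\frac1{\log n}\Big).$$

These are the error bounds required in Step 1. They contradict (H1) or (H2), as appropriate. ∎

### A.5 Proofs of Corollary 1 and Theorem 4

*Corollary 1.* Part 1 is Theorem 1. For $a=b$, the ratio $\rho_1^2/\rho_0^2$ is of order $n^{\min(v/2,\gamma)+2\gamma-1}$. The exponent is negative for $\gamma<\gamma^*$ and positive for $\gamma>\gamma^*$. Theorem 2 gives part 2.

If $v\le2/3$ and $\gamma>\gamma^*$, then $\gamma>v/2$, and Theorem 3 under (H2) gives part 3. If $v>2/3$, apply Theorem 3 under (H1) with the sparsity exponent $\gamma'=\min(\gamma,v/2)>1/3$. The corresponding class is contained in $\mathcal G(s)$, and its ratio $\rho_1^2/\rho_0^2$ has exponent $3\gamma'-1>0$. ∎

*Theorem 4.* For (i), there are fewer than $p^2$ pairs. Hence (3) and (10) hold for all of them with probability $1-O(p^{-1})$. Condition on the first two parts of the sample, and use (9) with $n'\ge cn/\nu$. For suitable constants, each copy of $S$ falls on the wrong side of the threshold with probability at most $1/4$. This holds both for null pairs and for pairs above the stated separation.

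The copies are conditionally independent. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-\nu/8}\le M^{-3}$. A union bound over pairs proves (i).

For (ii), all hypotheses are true at $\Omega=\mathbf I$, so the FDP is the indicator that some rejection occurs. The decision on $H_{0,1,2}$ is therefore a polynomial-time test whose rejection probability at $\mathbf I$ is at most $\alpha+o(1)$. Under the FDP assumption this probability is $o(1)$. Both claims follow from Theorem 3. ∎
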